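# The Price of Incompatible Exploration Bonuses

Claude

*Autonomous unpublished manuscript*

## Abstract

A pseudo-count bonus generalizes across states through a density model, and nothing forces the value function to generalize in the same way. Ali Taïga, Courville and Bellemare (2018) gave guarantees for MBIE-EB when both use the same state abstraction, and left open the case where the bonus is abstract and the learned model is not. We show that the guarantees do not extend to this case, even when the abstraction is exact. As a warm-up, we find that merging the counts of two identical states destroys the PAC-MDP property for every bonus that decreases with the count. Next, we determine the cost when $G$ equivalent states arrive uniformly at random and there are $K\ge3$ actions. Up to logarithmic factors, the best such bonus has sample complexity $KG^K/\epsilon^2$, and the best tuning of the usual inverse square root bonus has sample complexity $KG^{3K}/\epsilon^6$. Ignoring the abstraction costs only $KG/\epsilon^2$. Finally, we show that in general MDPs the sample complexity remains exponential when random actions are added.

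## 1 Introduction

A count-based bonus stands in for the error of a learned model. When counts are shared between states, through a density model (Bellemare et al., 2016) or a hash function (Tang et al., 2017), a visit to one state lowers the bonus of others. If the model treats these states separately, their bonus falls while their error stays the same. We call this *incompatible exploration*.

Ali Taïga et al. (2018) studied MBIE-EB with pseudo-counts when planning takes place in the abstract MDP. Their Theorem 3 says that a larger bonus constant prevents under-exploration at a bounded cost in over-exploration. For an abstract bonus used in the ground MDP, their Section 5.4 reports that no theoretical result was obtained, and gives experiments in which random actions are essential.

One might hope that a correct abstraction makes incompatibility harmless. If a count is shared among $G$ equally frequent states, multiplying the bonus by $\sqrt G$ would seem to compensate. This fails because the agent decides in which state each action is tried. States that recognize the best action play it often, so its shared bonus is the smallest. A state that underestimates this action is then *discouraged* by the bonus from trying it again.

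Our main result measures this effect with matching upper and lower bounds. For $G$ equivalent, uniformly drawn states and $K\ge3$ actions, the sample complexities are as follows, up to logarithmic factors. The first two rows are standard bandit rates.

| Model | Counts | Bonus | Sample complexity |
|---|---|---|---|
| abstract | abstract | $\beta/\sqrt N$ | $K/\epsilon^2$ |
| ground | ground | $\beta/\sqrt N$ | $KG/\epsilon^2$ |
| ground | abstract | $\beta/\sqrt N$, best $\beta$ | $KG^{3K}/\epsilon^6$ |
| ground | abstract | best strictly decreasing bonus | $KG^K/\epsilon^2$ |

Thus, duplicating the single state of a bandit problem takes the usual bonus from $K/\epsilon^2$ to $K8^K/\epsilon^6$. For general transitions we show that the sample complexity can be infinite, and that it can be exponential in the size of an aggregation when random actions are added.

## 2 Background and Notations

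We consider a finite MDP with ground states $\mathcal S_G$, discount $\gamma\in[0,1)$ and random rewards in $[0,1]$. Each ground pair $(s,a)$ has an independent *tape* of i.i.d. rewards, which is read in order.

### 2.1 Exact abstractions and sample complexity

An abstraction $\phi$ partitions $\mathcal S_G$ into aggregations. It is *exact* if, for every action, co-aggregated states have the same expected reward and the same probability of moving to each aggregation. This is the model similarity abstraction with $\eta=0$ (Li et al., 2006; Abel et al., 2016). We write $N_t^{\mathrm A}(\bar s,a)$ for the number of samples of action $a$ over all states of the aggregation $\bar s$.

Step $t$ is a *mistake* if the agent's expected discounted return from that step on, given the history, is less than $V^*(s_t)-\epsilon$. The sample complexity $T$ is the number of mistakes (Kakade, 2003). An algorithm is PAC-MDP if, with probability $1-\delta$, $T$ is polynomial in the size of the MDP, $1/\epsilon$, $1/\delta$ and $1/(1-\gamma)$.

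### 2.2 Pseudo-counts

Consider an aggregation of size $G$ in which action $a$ has count $N$ out of $n$ samples in total. The density model used in the experiments of Ali Taïga et al. is $\rho(s,a)=N/(Gn)$. It satisfies their Assumption 1 with all constants equal to one. Its pseudo-count and their corrected pseudo-count are
$$\hat N=N\Big(1+\frac{(G-1)(N+1)}{G(n-N)}\Big),\qquad \tilde N=N .$$
Both increase strictly with $N$, which motivates the following definition.

**Definition 1.** A bonus $B_t(\bar s,a)$, which may depend arbitrarily on the history, is *monotone* if
$$N_t^{\mathrm A}(\bar s,a)\ge N_t^{\mathrm A}(\bar s,a')\ \Longrightarrow\ B_t(\bar s,a)\le B_t(\bar s,a').$$
It is *strictly monotone* if, in addition, a strictly larger count gives a strictly smaller bonus.

The bonuses $\beta_t\hat N^{-1/2}$ and $\beta_t\tilde N^{-1/2}$ are strictly monotone for any adaptively chosen $\beta_t>0$.

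### 2.3 Incompatible exploration

The agent we study is MBIE-EB (Strehl and Littman, 2008) with an empirical model over ground states and an abstract bonus. At each step it solves
$$Q_t(s,a)=\hat{\mathcal R}_t(s,a)+B_t(\phi(s),a)+\gamma\sum_{s'}\hat{\mathcal T}_t(s'\mid s,a)\max_{a'}Q_t(s',a')\tag{1}$$
and acts greedily, breaking ties by a fixed order on the actions.

So that the model is defined everywhere, the agent has a *warm start of size $m$*: it begins with between $1$ and $m$ samples of every ground pair. These samples may be collected adaptively, and they are included in the counts. None of our lower bounds is therefore due to a pair that was never tried. The reader may take $m=1$.

## 3 Incompatible exploration is not PAC-MDP

We first show that any non-trivial abstraction can cause permanent failure.

**Theorem 1.** *There is a constant $c>0$ with the following property. Take any abstraction that merges two states, any number $K\ge2$ of actions, any $\gamma$ and any $m\ge1$. There is an MDP with deterministic transitions and the same reward distributions in all states, for which the abstraction is exact, such that agent (1) with any monotone bonus and exactly $m$ initial samples per pair has*
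$$\mathbb P(T=\infty)\ge c\qquad\text{for all }\epsilon<1/(4\sqrt m).$$

Hence the agent can be PAC-MDP only if it is given $\Omega(1/\epsilon^2)$ samples of every ground pair in advance. This is the dependence on $\epsilon$ at which no bonus is needed.

One might try a bonus that is not monotone, or one that is updated less often. The next example defeats both changes.

**Proposition 1.** *Let $\gamma\ge1/2$ and $m=1$. There is a six-state MDP with episodes of length three, and an exact abstraction with aggregations of size two, for which the following holds. Suppose the bonus throughout episode $k$ is $f_k(N^{\mathrm A}(\bar s,a))$, where $f_k$ is any real function and all counts are read at the start of one episode $k'\le k$. Then $\mathbb P(T=\infty)\ge1/36$ for all $\epsilon<1/16$.*

## 4 Under- and over-exploration when states arrive at random

The examples above use deterministic transitions to keep the states in step with the counts. We now remove this possibility.

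**Definition 2.** A *$(G,K)$-problem* is an MDP with $G$ states, $K$ actions and $\gamma=0$, in which the states are drawn i.i.d. and uniformly, and expected rewards depend only on the action. All states form one aggregation.

The abstraction is exact, and the abstract MDP is a $K$-armed bandit. Let
$$\Lambda=G^K/\epsilon^2 .$$

**Theorem 2.** *There is a constant $c>0$ such that for all $G\ge2$, $K\ge3$, $m\ge1$ and $0<\epsilon\le c/\sqrt m$, there is a $(G,K)$-problem on which agent (1), with any warm start of size $m$, satisfies the following.*

1. *For every strictly monotone bonus, $T\ge cK\Lambda$ with probability at least $c$.*
2. *For the bonus $\beta(N^{\mathrm A})^{-\alpha}$, with any $\beta>0$ and $\alpha\ge1/2$, $T\ge cK\Lambda^{1+1/\alpha}$ with probability at least $c$.*

**Theorem 3.** *Let $\epsilon,\delta\in(0,1)$, $I=\lceil\log_2(4/\epsilon)\rceil$ and $L=\lceil\ln(3GKI/\delta)\rceil$. For every $\alpha\ge1/2$ and $m\ge1$ there is a $\beta$ such that, on every $(G,K)$-problem, agent (1) with bonus $\beta(N^{\mathrm A})^{-\alpha}$ and any warm start of size $m$ satisfies*
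$$T\le 81K\,(512\,mL\Lambda)^{1+1/\alpha}$$
*with probability at least $1-\delta$. In particular, $\alpha=\ln(512\,mL\Lambda)$ gives $T=O(KmL\Lambda)$.*

For $m=1$ and a small constant $\delta$, the theorems match in $G$, $K$ and $\epsilon$ up to logarithmic factors. They give the last two rows of the table.

### 4.1 Why the number of actions is in the exponent

The instance for Theorem 2 has a gap $\Delta=2\epsilon$, a best action $\star$ and a distinguished state $z$. Every action other than $\star$ pays exactly $1/2$. Action $\star$ pays a Bernoulli$(1/2+\Delta)$ reward at $z$, and exactly $1/2+\Delta$ elsewhere.

Write $n_\star$ for the abstract count of $\star$, and $\nu$ for the smallest abstract count of another action. A *retry* is a play of $\star$ at $z$ made while $\hat{\mathcal R}(z,\star)\le1/2-\Delta$. It requires $n_\star<\nu$, so all $K-1$ other actions must have overtaken $\star$. The states other than $z$ never help an action overtake $\star$. A retry therefore needs, roughly, $K$ consecutive visits to $z$. The following lemma makes this precise.

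**Lemma 1.** *Let $G\ge2$ and $K\ge3$, and use any strictly monotone bonus on this instance. There is a random time $\tau$ with the following properties, where the steps from $\tau$ on are cut into phases after each play of $\star$.*

1. *The expected number of retries before $\tau$ is at most $6m$.*
2. *For all $j,d\ge1$, phase $j$ ends in a retry with $\nu-n_\star\ge d$ with probability at most $4G^{-K}(9/16)^{d-1}$.*

### 4.2 Why the usual bonus cubes the cost

An unlucky estimate may need about $1/\epsilon^2$ retries to recover, and these take about $\Lambda$ phases. Retries are driven by the *difference* between the bonuses of nearly equal counts, which for the usual bonus is of order $\beta N^{-3/2}$. To avoid under-exploration, this difference must stay above $\epsilon$ until $N\approx\Lambda$, so $\beta\gtrsim\epsilon\Lambda^{3/2}$.

Over-exploration is driven by the bonus itself, which stays above $\epsilon$ until $N\approx\beta^2/\epsilon^2\gtrsim\Lambda^3$. A bonus that decays faster narrows the distance between these two time scales.

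**Remark.** The states in this instance have equal means but unequal variances. For $G=2$ one may give both states the same Bernoulli reward. Theorem 2 then holds with probability $c\epsilon$ in place of $c$, as shown at the end of its proof.

## 5 Adding random actions

Ali Taïga et al. found that random actions rescue their agent in a grid world. We now let the agent replace the greedy action by a uniformly random one with probability $\xi_t$, which may depend on the history.

Noise corrects errors at states that are visited often. However, an error at a remote state can change the greedy action at states that are visited often, while the bonus keeps the agent away from the error.

**Theorem 4.** *Let $h\ge48$ and $m\ge1$ be integers, and let $\gamma=1-1/(24h)$ and $\epsilon=10^{-5}/m$. There is an MDP with $11h+1$ states, two actions and deterministic transitions, for which merging all states is an exact abstraction, with the following property. For every monotone bonus, every warm start of size $m$ and all rates $\xi_t\le1/2$,*
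$$\mathbb P\big(T\ge e^{h/8}-4000\,mh\big)\ge1/2 .$$

Here the abstract MDP is a two-armed bandit. After the warm start, the agent knows every transition exactly, and every expected reward outside one state.

Schedules that anneal from $\xi=1$ are covered by a small change to the MDP.

**Corollary 1.** *After adding $h$ states, each in its own aggregation, the same bound also holds for all non-increasing rates $\xi_t\in[0,1]$.*

## 6 Related Work

Compatibility between the density model and the value function was raised by Bellemare et al. (2016). The closest work is Ali Taïga et al. (2018), from which we take the setting, the density model, and the notions of under- and over-exploration. Their failure example rests on the gap between $\hat N$ and the abstract count. Our lower bounds also hold for the corrected count $\tilde N$. We know of no earlier sample complexity bounds, upper or lower, for agent (1) with a non-trivial abstraction.

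When the model is itself abstract, Abel et al. (2018) showed that R-max can fail under an approximate $Q^*$ abstraction, and Starre et al. (2023) proved guarantees under model similarity. Other work has questioned count-based bonuses. Osband et al. (2018) argue that a density need not reflect uncertainty about values, and Rashid et al. (2020) study failures due to pessimistic initialization. Viteri et al. (2026) show that exact maximizers of a count objective can gather less information than other policies. These works do not analyze counts that are coarser than the model.

Our proofs borrow several tools. Trapping a greedy agent with unlucky samples, using anti-concentration and a martingale bound on reward tapes, follows Banihashem et al. (2023). In their setting enough optimism removes the trap, while in Theorem 1 no bonus scale does. Lemma 1 uses the queueing recursion of Lindley (1952), with an inductive tail bound in the style of Kingman (1970). Chains on which random actions are exponentially slow are classical (Whitehead, 1991; Kakade, 2003; Dann et al., 2022). The new point in Theorem 4 is that one MDP resists every monotone bonus, however it is tuned.

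### Conclusion

A correct abstraction does not justify sharing counts unless the estimates are shared too. Otherwise, the bounded over-exploration of the compatible case becomes exponential in the number of actions when states arrive at random, and under-exploration can be unavoidable in general.

Our upper bound concerns only $(G,K)$-problems, and we have not optimized constants. Theorems 2 and 4 assume up-to-date counts that are shared exactly within an aggregation. We leave open whether partial sharing, or delayed updates combined with random actions, can give polynomial guarantees in general MDPs.

## Appendix A. Proofs

When only one aggregation matters, we write $N(a)$ and $B(a)$ for its counts and bonuses. As before, $n_\star=N(\star)$ and $\nu=\min_{a\ne\star}N(a)$.

### Proof of Theorem 1

Let $z\ne z'$ be co-aggregated. Under every action, $z$ leads to $z'$ and every other state leads to $z$. The agent starts at $z$. In every state, $\star$ pays Bernoulli$(1/2+\Delta)$ with $\Delta=1/(4\sqrt m)$, and the other actions pay $1/2$. The abstraction is exact. Since the next state does not depend on the action, the agent maximizes $\hat{\mathcal R}(s,a)+B(a)$.

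Let $S_j$ be the number of ones minus the number of zeros among the first $j$ entries of a tape. Let $E$ be the event that $S_m<0$ on the tape of $(z,\star)$, and that $S_j>0$ for all $j\ge m$ on the tape of $(z',\star)$. From height $u>0$, this walk ever reaches zero with probability $\big(\frac{1-2\Delta}{1+2\Delta}\big)^u\le e^{-4\Delta u}$. Hence
$$\mathbb P(E)\ge\mathbb P(S_m<0)\,\mathbb P(S_m\ge\sqrt m)\,(1-1/e).$$
The right side is positive for every $m$. It has a positive limit, because $S_m/\sqrt m$ converges in law to $\mathcal N(1/2,1)$. It is therefore at least an absolute constant.

On $E$, we show by induction that $\nu\le n_\star$ at every visit to $z$, and that $\star$ is never played there. Initially $\nu=n_\star$.

At $z$, an action $a\ne\star$ with count $\nu\le n_\star$ has at least the bonus of $\star$ and a strictly larger estimate. So $\star$ is not played, and $\nu\le n_\star+1$ on arrival at $z'$.

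At $z'$, if $\nu\ge n_\star$, then $\star$ has a maximal bonus and the strictly largest estimate, so it is played. If $\nu<n_\star$, any action raises $\nu$ by at most one. In both cases $\nu\le n_\star$ on returning to $z$.

Every visit to $z$ thus loses at least $\Delta$ and is a mistake. ∎

### Proof of Proposition 1

The states are $(i,y)$ with $i\in\{1,2,3\}$ and $y\in\{0,1\}$, and $\phi(i,y)=i$. The agent starts at $(1,0)$. For $i\le2$, action $\star$ pays $1/16$ and leads to $(i+1,y)$, while action $\circ$ pays $0$ and leads to $(i+1,1)$. At $(3,y)$, both actions pay Bernoulli$(1/2)$ and lead to $(1,0)$. The abstraction is exact.

Consider the event that both initial samples at $(3,0)$ are zero, and that the running means of both tapes at $(3,1)$ never fall below $1/4$. Running means form a reverse martingale. By Doob's inequality, the fraction of zeros on a tape ever exceeds $3/4$ with probability at most $2/3$. The event therefore has probability at least $\frac14\cdot\frac19$. We work on it.

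We show by induction that every episode begins with $\star\circ$ or $\circ\star$. If all earlier episodes did, then $(3,0)$ has not been visited. The planner's values then satisfy $P:=V(3,1)-V(3,0)\ge1/4$. Moreover, at every episode boundary so far,
$$N^{\mathrm A}(1,\star)=N^{\mathrm A}(2,\circ),\qquad N^{\mathrm A}(1,\circ)=N^{\mathrm A}(2,\star).$$
So the numbers $x_i=1/16+B(i,\star)-B(i,\circ)$ satisfy $x_1+x_2=1/8$, whatever $f_k$ is.

The model and the bonus do not change during the first two steps, so the agent follows a best pair of actions. Relative to $\circ\circ$, the pairs $\star\circ$, $\circ\star$ and $\star\star$ have values
$$x_1,\qquad \gamma x_2,\qquad x_1+\gamma x_2-\gamma^2P .$$
The pair $\circ\circ$ is not best, since some $x_i$ is positive. If $\star\star$ were best, then $x_1\ge\gamma^2P$ and $x_2\ge\gamma P$. This gives $x_1+x_2\ge3/16$, a contradiction.

Every episode thus contains a step that loses at least $1/16$. ∎

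### Proof of Lemma 1

Strict monotonicity gives three facts.

- **(F1)** If an action other than $\star$ is played, its count is $\nu$.
- **(F2)** At a state other than $z$, if $n_\star\le\nu$, then $\star$ is played.
- **(F3)** A retry requires $B(\star)-B(a)\ge\Delta$ for all $a\ne\star$, and hence $n_\star<\nu$.

All counts start in $[G,Gm]$. Let $\tau_0$ be the first time that $\nu=Gm$. By (F1), all counts of actions other than $\star$ equal $Gm$ at $\tau_0$, and differ by at most one afterwards. Put
$$M=\sum_{a\ne\star}\big(N(a)-n_\star\big).$$
From $\tau_0$ on, $\nu-n_\star=\lfloor M/(K-1)\rfloor$. Playing $\star$ lowers $M$ by $K-1$, and any other action raises it by one. Let $\tau$ be the first time at or after $\tau_0$ with $M\le0$.

*Part 1.* Suppose that steps are selected by a rule applied before the state is drawn, and that $u$ of the selected steps are at $z$ and $v$ are elsewhere. Over any finite horizon, $\mathbb Eu=\mathbb Ev/(G-1)$. We use this twice and then let the horizon grow.

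First select the steps before $\tau_0$ that begin with $n_\star<\nu$. Each of them that is not at $z$ increments $n_\star$, which is below $Gm$. So $v\le Gm$ and $\mathbb Eu\le2m$.

Next select the steps from $\tau_0$ until $\tau$. Here $M$ starts at most at $(K-1)(Gm-1)$, and exceeds $-(K-1)$ after each selected step. By (F2), $(K-1)v\le(K-1)Gm+u$. Since $K\ge3$, this gives $v\le Gm+u/2$. Hence $\mathbb Eu\le2m+\mathbb Eu/2$, that is, $\mathbb Eu\le4m$.

By (F3), these two sets of steps contain all retries before $\tau$.

*Part 2.* Let $X_j=\max(M,0)$ at the start of phase $j$, so that $X_1=0$. Let $Z_j$ be the number of steps of the phase that are at $z$ and begin with $M\ge0$. Put $W_j=X_j+Z_j$. All three are set to zero if the phase never starts.

Once $M\ge0$, it stays so until the phase ends, and by (F2) any state other than $z$ ends the phase. So, given everything before the phase, $\mathbb P(Z_j\ge i)\le G^{-i}$.

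Just before the last step of the phase, $M\le W_j$. If that step is a retry, it is itself counted in $Z_j$, so $M\le W_j-1$. Therefore
$$X_{j+1}\le\max\big(W_j-(K-1),0\big),$$
and a retry with $\nu-n_\star\ge d$ implies $W_j\ge d(K-1)+1$.

Let $\lambda=G(1-1/K)$. We have
$$\lambda^{K-1}\ \ge\ G\,2^{K-2}(1-1/K)^{K-1}\ \ge\ GK/4\ \ge\ K(1-1/G).\tag{2}$$
For $K=3$, the middle inequality reads $8/9\ge3/4$. For $K\ge4$, it follows from $(1-1/K)^{K-1}\ge1/e$.

We claim that $\mathbb P(W_j\ge i)\le\lambda^{-i}$ for all $i\ge0$. This holds for $j=1$. For the inductive step, dominate $Z_{j+1}$ by an independent variable equal to $l$ with probability $(1-1/G)G^{-l}$. Then
$$\begin{aligned}
\mathbb P(W_{j+1}\ge i)&\le G^{-i}+\sum_{l=0}^{i-1}(1-1/G)\,G^{-l}\lambda^{-(i-l+K-1)}\\
&=G^{-i}+\frac{K(1-1/G)}{\lambda^{K-1}}\big(\lambda^{-i}-G^{-i}\big)\le\lambda^{-i},
\end{aligned}$$
by (2). Take $i=d(K-1)+1$, and use $\lambda^{-K}\le4G^{-K}$ and $\lambda^{K-1}\ge16/9$. ∎

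### Proof of Theorem 2

We use the instance of Section 4.1. Every play of an action other than $\star$ is a mistake.

Let $\kappa=\lfloor\Delta^{-2}\rfloor$. Let $E$ be the event that the first $j$ entries of the tape of $(z,\star)$ have mean at most $1/2-\Delta$ for all $\kappa\le j\le2\kappa$. Write $S_j$ for the centred partial sums of this tape. Since $2\Delta j\le4\sqrt\kappa$ in this range, $E$ holds whenever
$$S_\kappa\le-5\sqrt\kappa\qquad\text{and}\qquad\max_{j\le\kappa}(S_{\kappa+j}-S_\kappa)\le\sqrt\kappa .$$
These two events are independent. By the Berry–Esseen theorem, the probability of the first has a positive limit as $\Delta\to0$. By Kolmogorov's inequality, the second has probability at least $3/4$.

So there is an absolute constant $c_0>0$ such that, if $c$ is small enough,
$$\mathbb P(E)\ge c_0,\qquad m\le c_0\kappa/100,\qquad Gm\le c_0\kappa G^K/400.\tag{3}$$
The third inequality follows from the second and $G^{K-1}\ge4$.

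Almost surely, every state appears infinitely often. If $T<\infty$, the whole tape of $(z,\star)$ is then read. Since $m\le\kappa$,
$$\text{on }E,\text{ either }T=\infty\text{ or there are at least }\kappa\text{ retries.}\tag{4}$$

*Part 1.* Let $J=\lfloor c_0\kappa G^K/16\rfloor$. By Lemma 1, the expected number of retries up to the end of phase $J$ is at most $6m+4JG^{-K}\le c_0\kappa/2$. By Markov's inequality, this number reaches $\kappa$ with probability at most $c_0/2$.

By (4), with probability at least $c_0/2$, either $T=\infty$ or there is a retry after phase $J$. At such a retry, $\nu>n_\star\ge J$. So $T\ge(K-1)(J-Gm)$, which is $\Omega(K\Lambda)$ by (3).

*Part 2.* Put $r=(\alpha\beta/\Delta)^{1/(1+\alpha)}$. By (F3), a retry with $\nu-n_\star=d$ requires
$$\Delta\le\beta\big(n_\star^{-\alpha}-(n_\star+d)^{-\alpha}\big)\le\alpha\beta d\,n_\star^{-1-\alpha},$$
so $n_\star\le dr$. In phase $j$ we have $n_\star\ge j$. By Lemma 1, the expected number of retries over all time is therefore at most
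$$6m+\sum_{d\ge1}dr\cdot4G^{-K}(9/16)^{d-1}\le6m+21\,rG^{-K}.$$

If $r\le c_0\kappa G^K/84$, this is at most $c_0\kappa/2$. Markov's inequality and (4) then give $\mathbb P(T=\infty)\ge c_0/2$.

Otherwise, (3) gives $r\ge3Gm$. Suppose $T<\infty$. Then eventually only $\star$ is played, its bonus tends to zero, and its estimated advantage outside $z$ is $\Delta$. The final value of $\nu$ must satisfy $\beta\nu^{-\alpha}\le\Delta$, so
$$\nu\ge(\beta/\Delta)^{1/\alpha}=\alpha^{-1/\alpha}r^{1+1/\alpha}\ge\tfrac23\,r^{1+1/\alpha}.$$
Hence $T\ge(K-1)(\nu-Gm)\ge\frac13(K-1)r^{1+1/\alpha}$. Since $r=\Omega(\Lambda)$ and $1+1/\alpha\le3$, this is $\Omega(K\Lambda^{1+1/\alpha})$ with an absolute constant. ∎

For the Remark, condition on the running mean of $\star$ at the other state always exceeding $1/2$. This event has probability $2\Delta$ and is independent of $E$ and of the states. Facts (F1)–(F3) still hold, and the estimated advantage at that state tends to $\Delta$ almost surely. The proof is otherwise unchanged.

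### Proof of Theorem 3

For $0\le i\le I$, set
$$e_i=2^{-i},\qquad k_i=L4^i,\qquad n_i=8mLG^K4^i,\qquad\beta=9e_In_I^{1+\alpha}/\alpha .$$
Then $e_I\le\epsilon/4$ and $n_I\le512\,mL\Lambda$.

By the maximal form of Hoeffding's inequality for running means, the probability that some prefix of a given tape, of length at least $k_i$, has error above $e_i$ is at most $2e^{-2L}$. Outside an event of probability $2GKIe^{-2L}$, this occurs for no tape and no $1\le i\le I$. Condition on such tapes and on the warm start. The states remain i.i.d.

Let $t_i$ be the first time that the largest abstract count equals $n_i$. Call level $i$ *good* if all estimates have error at most $e_i$ from $t_i$ on. Level $0$ is always good, and level $i\ge1$ is good if every ground pair has $k_i$ samples at $t_i$. Fix $i<I$, and suppose that $i=0$ or that these samples have been collected. We show that each pair is likely to have $k_{i+1}$ samples at $t_{i+1}$.

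*The counts stay comparable.* For $1\le N<n_{i+1}$,
$$\beta N^{-\alpha}-\beta(N+1)^{-\alpha}\ge\alpha\beta n_{i+1}^{-1-\alpha}\ge9e_I2^{I-i-1}>4e_i.\tag{5}$$
The action that reaches $n_{i+1}=4n_i$ is played with count $4n_i-1$. By (5), an action with count below $2n_i$ would have a bonus larger by more than $8n_ie_i>1$, and would have been preferred. So all counts are at least $2n_i$ at $t_{i+1}$. Between $t_i$ and $t_{i+1}$, each action is thus played once with each count $N\in[n_i,2n_i)$.

*Each of these plays can land on any state.* Fix $(s,a)$ and such an $N$. Let $\mathcal R(a')$ be the true mean of action $a'$, and put $u(a')=\mathcal R(a')+B(a')$. An action can be played only if its value of $u$ is within $2e_i$ of the maximum.

Start a *trial* at the first step from $t_i$ on at which $N(a)=N$ and $u(a)\ge\max u-2e_i$. This is decided before the state is drawn, and it happens no later than the play of $a$ with count $N$. The trial fails as soon as a state other than $s$ appears, and succeeds if $a$ is played before that.

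During the trial, $u(a)$ is constant. By (5), once another action $a'$ has been played, $u(a')<u(a)-2e_i$, so it cannot be played again in the trial. Hence $K$ consecutive appearances of $s$ guarantee success.

The $n_i$ trials for $(s,a)$ occupy disjoint time intervals, and each succeeds with conditional probability at least $G^{-K}$. Their successes therefore dominate a binomial variable of mean $n_iG^{-K}\ge2k_{i+1}$. By Chernoff's bound, there are fewer than $k_{i+1}$ successes with probability at most $e^{-k_{i+1}/4}\le e^{-L}$.

*Counting mistakes.* By a union bound, level $I$ is good with probability at least $1-3GKIe^{-L}\ge1-\delta$. After $t_I$, an action whose gap exceeds $\epsilon$ can be played only if its bonus exceeds $\epsilon/2$. Its count is then less than
$$(2\beta/\epsilon)^{1/\alpha}\le(9n_I^{1+\alpha})^{1/\alpha}\le81\,n_I^{1+1/\alpha}.$$
Before $t_I$, all counts are below $n_I$. So each action causes at most $81\,n_I^{1+1/\alpha}$ mistakes. ∎

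### Proof of Theorem 4

Call $\circ$ the action that wins ties, and $\star$ the other. The MDP has three parts.

- A *track* $w_1,\dots,w_{8h}$, along which both actions advance. The agent starts at $w_1$. From $w_{8h}$ it enters the ladder at rung $h$.
- A *ladder* with rungs $1,\dots,3h$. Action $\star$ moves up and $\circ$ moves down. Moving down from rung $1$ leads to $w_1$, and moving up from rung $3h$ leads to $z$.
- A state $z$, from which both actions lead to $w_1$.

Let $p=1/(1000m)$ and $\Delta=p/(4h)$. In every state, $\star$ has mean reward $p+\Delta$ and $\circ$ has mean reward $p$. Rewards are Bernoulli at $z$ and deterministic elsewhere. Let $D=N(\star)-N(\circ)$.

**Lemma 2.** *Suppose both reward estimates at $z$ are zero. If $D\le0$, the greedy action on the track is $\star$. If $D\ge0$, the greedy action on the ladder is $\circ$.*

*Proof.* Let $x=\Delta+B(\star)-B(\circ)$. If $D\le0$, then $x>0$. This gives the first claim, since both actions have the same successor on the track.

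Now let $D\ge0$, so that $x\le\Delta$. Suppose first that $x\le0$. From the ladder, always playing $\circ$ avoids $z$ and collects the largest augmented reward of the model at every step. So $\circ$ is greedy.

Suppose that $0<x\le\Delta$, and measure costs relative to $p+\Delta+B(\star)$. Outside $z$, action $\star$ costs $0$ and $\circ$ costs $x$. At $z$, both cost at least $p$. Let $\ell$ be the discounted cost of the policy that plays $\circ$ on the ladder and the cheaper action elsewhere.

From $w_1$, this policy pays $x$ in the last $h$ steps of each period of $9h$ steps. Hence $\ell(w_1)\le x/(9(1-\gamma))$, and on each rung $y$,
$$\ell(y)\le3hx+\gamma^y\ell(w_1)\le\frac{x}{4(1-\gamma)}.$$
For $y<3h$ we have $\ell(y+1)=x+\gamma\ell(y)$. So deviating to $\star$ increases the cost by
$$\gamma\ell(y+1)-\ell(y)=\gamma x-(1-\gamma^2)\ell(y)\ge(\gamma-1/2)x>0 .$$
At the top rung,
$$\gamma\ell(z)\ge\gamma p+\gamma^2\ell(w_1)>3h\Delta+\gamma^{3h}\ell(w_1)\ge\ell(3h).$$
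Off the ladder, the successor does not depend on the action. The policy therefore satisfies the Bellman optimality equation, with $\circ$ strictly preferred on the ladder. ∎

*Step 1: a likely event.* Let $H=\lfloor e^{h/8}\rfloor$. Generate the noise with i.i.d. uniform variables $U_t\in[0,1]$, playing the non-greedy action when $U_t\le\xi_t/2$. Put $\zeta_t=-1$ if $U_t\le1/4$, and $\zeta_t=1$ otherwise. When $\zeta_t=1$, the greedy action is played. Consider the following conditions.

- (a) The first $13m$ entries of both tapes at $z$ are zero.
- (b) From every starting time $t\le H$, all partial sums of $\zeta$ exceed $-h$.
- (c) From every starting time $t\le H$, the sum of $8h$ consecutive terms of $\zeta$ is at least $2h$.

Condition (a) fails with probability at most $52mp=0.052$. Condition (b) fails with probability at most $H3^{-h}$, by the gambler's ruin formula. Condition (c) fails with probability at most $He^{-h/4}$, by Hoeffding's inequality. For $h\ge48$, the total is at most $0.057$.

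*Step 2: under (a)–(c), $z$ is visited at most $12m$ times in the first $H$ steps.* By (a), Lemma 2 applies until visit number $12m+1$.

Consider a traversal of the track, along which $D$ goes from $D_{\rm in}$ to $D_{\rm out}$. A step that begins with $D\le0$ changes $D$ by at least $\zeta_t$. If all steps are of this kind, apply (c). Otherwise, apply (b) after the last step that begins with $D>0$. We obtain
$$D_{\rm out}\ge\min(D_{\rm in}+2h,\,-h).$$

A passage through the ladder changes $D$ by $-h$ if it ends at the bottom, and increases $D$ if it goes through $z$. So the value $D_j$ at the $j$-th entry to the ladder satisfies $D_{j+1}\ge\min(D_j+h,-h)$. Initially $D\ge-12hm$, and hence $D_j\ge-h$ for all $j>12m$.

During such a passage, at rung $y$ we have $D=D_j+y-h\ge y-2h$. At rungs $y\ge2h$ the greedy action is therefore $\circ$, and the height changes by at most $-\zeta_t$. To reach $z$, the agent must rise by $h+1$ after its last visit to rung $2h$, which contradicts (b). Only the first $12m$ passages can reach $z$.

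*Step 3: any $16h$ consecutive steps that avoid $z$ contain at least $h$ plays of $\circ$.* This is clear if they contain a complete passage through the ladder. Otherwise they meet at most one traversal of the track and at most two passages. At least $8h$ of the steps are then on the ladder. In each of the two stretches, plays of $\star$ outnumber plays of $\circ$ by at most $3h$. So $\circ$ is played at least $(8h-6h)/2=h$ times.

*Step 4: counting mistakes.* The agent's loss at time $t$ is the conditional expectation of the discounted sum of the true gaps $V^*-Q^*$ of its actions from then on. Each play of $\circ$ has gap $\Delta$. Suppose that, given the history $\mathcal H_t$, the $16h$ steps starting at $t$ avoid $z$ with probability at least $1/2$. By Step 3, the loss is at least
$$\tfrac12\,h\Delta\,\gamma^{16h}\ge p/24>\epsilon,$$
so step $t$ is a mistake.

Let $F$ be the event that $z$ is visited at most $13m$ times in the first $H$ steps. Then $\mathbb P(F^c)\le1/16$. By Doob's inequality, with probability at least $3/4$ we have $\mathbb P(F^c\mid\mathcal H_t)\le1/4$ for all $t$.

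For $t\le H-16h$, let $v_t$ be the probability, given $\mathcal H_t$, that $F$ holds and $z$ is visited in the $16h$ steps starting at $t$. Then $\mathbb E\sum_tv_t\le13m\cdot16h$. By Markov's inequality, with probability at least $3/4$ there are at most $3328\,mh$ times with $v_t>1/4$.

With probability at least $1/2$, both conclusions hold. All other times $t\le H-16h$ are then mistakes, and
$$T\ge H-16h-3328\,mh\ge e^{h/8}-4000\,mh .\qquad∎$$

### Proof of Corollary 1

Add a corridor $c_1,\dots,c_h$ with zero rewards, and start the agent at $c_1$. Action $\star$ advances, leading from $c_h$ to $w_1$, and $\circ$ returns to $c_1$. The abstraction remains exact. The corridor cannot be re-entered and does not affect $D$, so Lemma 2 is unchanged.

When $\xi_t>1/2$, action $\star$ has probability at most $3/4$. So the first $H$ steps contain $h$ consecutive plays of $\star$ with $\xi_t>1/2$ with probability at most $H(3/4)^h<0.001$. Outside this event, since the rates do not increase, $\xi_t\le1/2$ at every step $t\le H$ taken beyond the corridor. Steps 1 and 2 then apply, with total failure probability below $1/16$.

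In Step 4, count the step that leaves the corridor as one more visit to $z$. This gives at most $12m+1\le13m$ visits. A window of $16h$ steps with no visit lies either beyond the corridor, where Step 3 applies, or inside it. In the second case it contains a play of $\circ$, whose true gap is at least
$$(1-\gamma)V^*(c_1)=\gamma^h(p+\Delta)\ge h\Delta .$$
The rest of Step 4 is unchanged. ∎
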